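# The number of replicas needed to distinguish a nonsparsely diluted spin glass from its mean-field model

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonsparsely diluted mean-field spin glasses have the same limiting free energy as fully connected ones. We ask how many equilibrium configurations of one disorder realization are needed to tell the two models apart when the couplings are hidden. We answer this for Ising $p$-spin models with symmetric couplings and no external field, at every finite temperature above the static transition. Let the mean degree be of order $c=\alpha N^{b(p-1)}$, and put $b_*=(p-2)/(2p-2)$. For $b_*<b\le1$ and bounded or Gaussian couplings, we obtain the exact asymptotic total variation distance between the laws of $n$ replicas. For $b_*<b<1$, the crossover occurs at $n\asymp c^{1/2}N^{(p-2)/4}$, which is $\sqrt c$ for the Sherrington–Kirkpatrick model. For $\pm1$ couplings we also solve the range $0<b\le b_*$. The crossover is at $n\asymp c$ when $b=b_*$. When $b<b_*$, it becomes a sharp threshold at an explicit multiple of $c\log N$.

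## I. Introduction

Microscopically different disordered systems often share their thermodynamics, and dilution is a basic example. One deletes interactions of a mean-field model at random and strengthens those that remain. The mean degree may then stay bounded, remain proportional to its original value, or diverge at an intermediate rate. The last two regimes are called nonsparse.

Bovier and Gayrard [1] showed that nonsparse dilution preserves the Curie–Weiss free energy. Guerra and Toninelli [2] recovered the Sherrington–Kirkpatrick (SK) free energy from diluted spin glasses of large connectivity. Okuyama and Ohzeki [3] proved the equivalence for nonsparsely diluted $p$-body ferromagnets and spin glasses with bounded discrete spins.

These results do not say whether an observer of the spins can see the dilution. Universality theorems for Gibbs averages, such as those of Refs. [4,5], concern a fixed number of replicas. In statistics, Bresler and Nagaraj [6] found when one configuration separates the Curie–Weiss model from a ferromagnet on a known regular graph. The detection of ferromagnetic subgraphs [7] and of sparse external fields [8] has also been studied. In our problem the graph is unknown, both hypotheses are frustrated random systems, and the first three moments of their couplings agree.

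Here we determine the number of replicas at which the equivalence ends, for zero-field Ising spin glasses with symmetric couplings in the paramagnetic phase. We know of no earlier treatment of this question. Above an exponent $b_*$, dilution is detected collectively, long before any single bond produces a visible signal. Below $b_*$, where we take $\pm1$ couplings, it is detected through unusually large empirical correlations. The threshold there is the curve found by Ingster [9] and Donoho and Jin [10] for independent Gaussian observations.

The proofs interpolate the entire law of the replicas. The usual bond-by-bond Lindeberg estimate [11] loses the square root of the number of possible bonds. We recover this factor by showing that the responses to different bonds are nearly orthogonal, even for polynomially many replicas. For a fixed number of replicas, sums of such responses have been controlled by overlaps before; see Ref. [5] and its references.

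Section II states the results, Secs. III and IV prove them, and Sec. V discusses their scope. The correlation estimates are derived in the appendices.

## II. Models and results

Fix $p\ge2$ and $\alpha,b\in(0,1]$. The letters $e,f$ denote $p$-element subsets of $\{1,\dots,N\}$, called bonds. There are $M=\binom Np$ of them. For $\sigma\in\{\pm1\}^N$, write $\sigma_A=\prod_{i\in A}\sigma_i$. Couplings $x=(x_e)$, which include the inverse temperature $\beta$, define the Gibbs measure

$$
\mu_x(\sigma)\propto\exp\Big(\sum_e x_e\sigma_e\Big).
$$

We use the parameterization of Ref. [3]:

$$
q=\alpha N^{(b-1)(p-1)},\qquad c=\alpha N^{b(p-1)},\qquad v=\frac{\beta^2p!}{2N^{p-1}},\qquad \varepsilon^2=\frac vq=\frac{\beta^2p!}{2c}.
$$

In the mean-field model, the $x_e$ are independent with law $\nu_0=\mathcal N(0,v)$. In the diluted model, they are independent copies of $\varepsilon KJ$, whose law we call $\nu_1$. Here $K$ is Bernoulli with mean $q$, and $J$ is independent of $K$. The law of $J$ is fixed, symmetric, of variance one, and either bounded or Gaussian. We exclude the trivial case $\nu_0=\nu_1$.

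Let $\beta_c$ be the largest $\beta$ at which the limiting pressure of the mean-field model equals its annealed value $\log2+\beta^2/4$. For $p=2$, $\beta_c=1$. We assume $0<\beta<\beta_c$ throughout.

The observer receives $n$ independent samples $\sigma^1,\dots,\sigma^n$ from $\mu_x$, but does not receive $x$. Their law is $P_0=\mathbb E_{\nu_0}\mu_x^{\otimes n}$ or $P_1=\mathbb E_{\nu_1}\mu_x^{\otimes n}$. Define

$$
d_N(n)=\tfrac12\|P_1-P_0\|_1 .
$$

The smallest possible sum of the two error probabilities of a test is $1-d_N(n)$.

Let $k$ be the first order at which the moments of $\nu_1$ and $\nu_0$ differ for large $N$. It is even and at least four, and $k=4$ if $b<1$. The difference is

$$
\Delta=q\varepsilon^k\big(\mathbb EJ^k-(k-1)!!\,q^{k/2-1}\big),\qquad |\Delta|\asymp q\varepsilon^k .
$$

Finally, let $b_*=(p-2)/(2p-2)$. This is the value of $b$ at which $q^2M$ is of order one.

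**Theorem 1.** *Let $0<\beta<\beta_c$ and $b_*<b\le1$. For every sequence $n=n(N)$,*

$$
d_N(n)-\operatorname{erf}\big(\theta/\sqrt8\big)\longrightarrow0,\qquad \theta=|\Delta|\sqrt{M\binom nk}. \tag{1}
$$

**Theorem 2.** *Let $0<\beta<\beta_c$, $p\ge3$ and $J=\pm1$.*

*(i) If $b=b_*$ and $n\varepsilon^2\to z\in(0,\infty)$, then*

$$
d_N(n)\to\operatorname{erf}\big(\theta/\sqrt8\big),\qquad \theta^2=\frac{\alpha^2}{p!}\Big(\cosh z-1-\frac{z^2}2\Big). \tag{2}
$$

*(ii) If $0<b<b_*$, put $\gamma=(1-b)(p-1)/p\in(1/2,1)$ and*

$$
\rho(\gamma)=\begin{cases}\gamma-1/2,&\gamma\le3/4,\\ (1-\sqrt{1-\gamma})^2,&\gamma>3/4.\end{cases}
$$

*Suppose that $n\sim 4r\,c\log N/(\beta^2(p-1)!)$ with $r>0$. Then $d_N(n)\to0$ if $r<\rho(\gamma)$, and $d_N(n)\to1$ if $r>\rho(\gamma)$.*

**Remark 3.** For the diluted SK model, $b_*=0$, so Theorem 1 covers every $b$. With $J=\pm1$, $q\ne1/3$ and $n\to\infty$,

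$$
\theta\sim\frac{\beta^4|1-3q|}{\sqrt{48}}\,\frac{n^2}{c}.
$$

In the crossover window, an asymptotically optimal test thresholds $\sum_e[Y_e^4-(6n-8)Y_e^2]$, where $Y_e=\sum_{a=1}^n\sigma_e^a$. Dense dilution therefore becomes visible at $n\asymp N^{1/2}$, except at concentration $1/3$. There $k=6$ and $\theta\sim\beta^6n^3/(\sqrt{40}\,N^2)$, so $n\asymp N^{2/3}$ is needed.

## III. Proof of Theorem 1

### A. Correlation estimates

The symbol $\lesssim$ hides constants independent of $N$. We write $X\prec a$ if, for every $\delta>0$, the probability that $X>N^\delta a$ decays faster than every power of $N$. Such exceptional events can be dropped from expectations of polynomially bounded quantities.

Call a sequence of coupling laws *admissible* if they are symmetric, have variance $v(1+O(1/N))$, and satisfy

$$
\mathbb E|x|^je^{\lambda x^2}\lesssim q\varepsilon^j
$$

for all fixed $j\ge2$ and $\lambda\ge0$, when $N$ is large. Both interpolations used below are admissible, even if their parameter $t\in[0,1]$ depends on $N$. Our estimates are therefore uniform in $t$. Removing a bounded number of spins preserves admissibility.

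Let $\langle\cdot\rangle$ be the Gibbs average over replicas, and set

$$
m_e=\langle\sigma_e\rangle,\qquad C_{ef}=\langle\sigma_e\sigma_f\rangle-m_em_f,\qquad U_j=\sum_em_e^j,\qquad \Gamma^2=\sum_{e,f}\langle\sigma_e\sigma_f\rangle^2 .
$$

Since $C$ is positive semidefinite, $\sum_{e,f}C_{ef}^2+U_2^2\le\Gamma^2$. In particular, $\|C\|_{\rm op}\le\Gamma$.

**Lemma 4.** *For admissible laws, fixed $\ell\ge1$, fixed even $j\ge2$, and nonempty $A$ of fixed size,*

$$
\mathbb E\Gamma^{2\ell}\lesssim M^\ell, \tag{3}
$$

$$
\mathbb E\langle\sigma_A\rangle^j\lesssim(q\varepsilon^j)^{|A|/p}. \tag{4}
$$

*If $j\ge4$, then*

$$
\mathbb E|U_j-\mathbb EU_j|=o(Mq\varepsilon^j). \tag{5}
$$

*Unless $(p,b)=(2,1)$, Eq. (5) also holds with $M\,\mathbb Ex^j$ in place of $\mathbb EU_j$.*

The proof is in Appendices A–C. Markov's inequality with high moments gives

$$
\Gamma\prec\sqrt M,\qquad \max_e|m_e|\prec\varepsilon,\qquad \max_{e\ne f}|C_{ef}|\prec\varepsilon^{2/p}. \tag{6}
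$$

Note that $\varepsilon$ decays as a power of $N$.

### B. Response to one coupling

Write $L(x)=\mu_x^{\otimes n}$. Let $\Phi_i$ be the elementary symmetric polynomial of degree $i$ in $n$ variables, and let $\eta_e=(\sigma_e^a-m_e)_{a\le n}$. Adding $y$ to $x_e$ multiplies $\mu_x$ by $1+\tau_{m_e}(y)(\sigma_e-m_e)$, where

$$
\tau_m(y)=\frac{\tanh y}{1+m\tanh y}.
$$

This and the independence of the replicas give

$$
\frac{L(x+y1_e)}{L(x)}=\sum_{i=0}^n\tau_{m_e}(y)^i\,\Phi_i(\eta_e), \tag{7}
$$

$$
\langle\Phi_i(\eta_e)\Phi_l(\eta_f)\rangle=\delta_{il}\binom niC_{ef}^i . \tag{8}
$$

Here and below, $C_{ef}^i$ is the $i$th power of the entry $C_{ef}$. Differentiating Eq. (7), we obtain

$$
\partial_e^jL/L=\sum_{i=1}^ja_{ji}(m_e)\Phi_i(\eta_e),
$$

with polynomials $a_{ji}$ and $a_{jj}=j!$. Hence $\|\partial_e^jL\|_1\lesssim n^{j/2}$ for all $x$. For even $j$, the identity $\tau_{-m}(-y)=-\tau_m(y)$ shows that $a_{j1}$ is odd, so $|a_{j1}(m)|\lesssim|m|$. Thus, for even $j$,

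$$
\Big\langle\Big(\sum_ea_{ji}(m_e)\Phi_i(\eta_e)\Big)^2\Big\rangle\lesssim n^i\Gamma^2 . \tag{9}
$$

We used $\sum|C_{ef}|^i\le\Gamma^2$ for $i\ge2$, and $U_2\|C\|_{\rm op}\le\Gamma^2$ for $i=1$.

For even $j\ge4$, define

$$
\mathcal N_j=\sqrt{M\binom nj},\qquad Z_j=\frac1{\mathcal N_j}\sum_e\Phi_j(\eta_e),\qquad T_j=\frac1{\mathcal N_j}\sum_e\Phi_j(\sigma_e^1,\dots,\sigma_e^n).
$$

The statistic $T_j$ is observable, whereas $Z_j$ depends on the couplings. By Eqs. (6) and (8),

$$
\mathbb E\langle Z_j^2\rangle=\frac1M\mathbb E\sum_{e,f}C_{ef}^j\to1 .
$$

We also have $\Phi_j(\sigma_e^1,\dots,\sigma_e^n)=\sum_{i=0}^j\binom{n-i}{j-i}m_e^{j-i}\Phi_i(\eta_e)$. It follows that $\langle T_j\rangle=\mathcal N_jU_j/M$ and

$$
\big\langle(T_j-\langle T_j\rangle-Z_j)^2\big\rangle\lesssim\sum_{i=1}^{j-1}\frac{n^{j-i}}M\sum_{e,f}(m_em_f)^{j-i}C_{ef}^i . \tag{10}
$$

The next lemma turns a derivative estimate into an exact distance. It adapts Le Cam's normalization argument [12].

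**Lemma 5.** *Let $P_t=\mathbb E_tL$ be continuously differentiable, and let $\theta$ have a positive finite limit. Let $T$ depend only on the replicas. Let $Z$, which may also depend on the disorder and on $t$, satisfy $\mathbb E_t\langle Z^2\rangle\lesssim1$. Suppose that, uniformly in $t$,*

$$
\|\dot P_t-\theta\,\mathbb E_t[LZ]\|_1\to0,\qquad T-t\theta-Z\to0\ \text{ in probability}.
$$

*Then $\frac12\|P_1-P_0\|_1-\operatorname{erf}(\theta/\sqrt8)\to0$, and the test $\{T>\theta/2\}$ is asymptotically optimal.*

*Proof.* Fix $\Lambda>0$. Uniform integrability of $Z$ gives

$$
\big\|\big(\dot P_t-\theta(T-t\theta)P_t\big)1_{\{|T|\le\Lambda\}}\big\|_1\to0 .
$$

The integrating factor $e^{-t\theta T+t^2\theta^2/2}$ is bounded above and below on this set. Therefore

$$
\big\|\big(P_t-e^{t\theta T-t^2\theta^2/2}P_0\big)1_{\{|T|\le\Lambda\}}\big\|_1\to0 .
$$

The variable $T$ is tight under every $P_t$. Let $T_\infty$ be a subsequential weak limit under $P_0$, and let $\theta$ now denote the limiting value. Taking total masses and then $\Lambda\to\infty$ gives $\mathbb Ee^{t\theta T_\infty}=e^{t^2\theta^2/2}$ for all $t\in[0,1]$. Thus $T_\infty$ is standard Gaussian. The distance tends to

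$$
\tfrac12\mathbb E\big|e^{\theta T_\infty-\theta^2/2}-1\big|=\operatorname{erf}(\theta/\sqrt8),
$$

and the limiting likelihood ratio exceeds one exactly when $T_\infty>\theta/2$. ∎

### C. Interpolation

The distance $d_N(n)$ is nondecreasing in $n$. Since $|\Delta|\sqrt M\to0$, every positive limit of $\theta$ is realized by some sequence $n$. By passing to subsequences, it suffices to treat the case where $\theta$ has a positive finite limit. Then $n\to\infty$, and

$$
n\varepsilon^2\asymp(q^2M)^{-1/k} \tag{11}
$$

decays as a power of $N$, because $b>b_*$.

Let $\nu_t=(1-t)\nu_0+t\nu_1$, with moment generating function $\phi_t$. Define $\lambda_j=\lambda_j(t)$ by

$$
\frac{\phi_1(s)-\phi_0(s)}{\phi_t(s)}=\sum_j\lambda_js^j .
$$

Only even $j\ge k$ occur. Moreover, $\lambda_k=\Delta/k!$ and $|\lambda_j|\lesssim q\varepsilon^j$. Comparing coefficients gives, for every polynomial $F$ of degree at most $\ell$,

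$$
\int F\,d(\nu_1-\nu_0)=\sum_{j\le\ell}\lambda_j\int F^{(j)}\,d\nu_t .
$$

Apply this form of the standard cumulant expansion to the Taylor polynomial of $L$ in $x_e$ at zero. The $j$th derivative of the Taylor remainder has norm $O(n^{(\ell+1)/2}|x_e|^{\ell+1-j})$. Summing over $e$ yields

$$
\|\dot P_t-\mathbb E_t[LG]\|_1\lesssim Mq(n\varepsilon^2)^{(\ell+1)/2},\qquad G=\sum_{j\le\ell}\lambda_j\sum_e\frac{\partial_e^jL}L. \tag{12}
$$

By Eq. (11), a sufficiently large fixed $\ell$ makes this error smaller than any prescribed power of $N$.

By Eqs. (3) and (9), the term of $G$ indexed by $(j,i)$ has mean square

$$
O\big(q^2M(n\varepsilon^2)^jn^{i-j}\big).
$$

This vanishes unless $i=j=k$. With $Z=\operatorname{sgn}(\Delta)Z_k$, we conclude that $G-\theta Z\to0$ in $L^2$. This gives the first hypothesis of Lemma 5.

For the second, set $T=\operatorname{sgn}(\Delta)(T_k-\mathbb E_0\langle T_k\rangle)$ and use Eq. (10) with $j=k$. The terms with $i\ge2$ are $\prec n\varepsilon^2$ by Eq. (6). The term with $i=1$ is at most $n^{k-1}U_{2k-2}\Gamma/M$. By Eqs. (4), (6) and (11), its mean is at most

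$$
N^{o(1)}q\sqrt M(n\varepsilon^2)^{k-1}\le N^{o(1)}n\varepsilon^2 .
$$

Hence $T-\langle T\rangle-Z\to0$ in $L^2$. Equation (5) shows that $\langle T\rangle-\mathbb E_t\langle T\rangle\to0$ in $L^1$.

Finally, $T$ is polynomially bounded and $\langle G\rangle=0$. Equation (12) therefore gives

$$
\frac d{dt}\mathbb E_t\langle T\rangle=\mathbb E_t\big\langle(T-\langle T\rangle)G\big\rangle+o(1)=\theta+o(1).
$$

Thus $T-t\theta-Z\to0$ in probability, and Lemma 5 proves Theorem 1. ∎

## IV. Proof of Theorem 2

Now $n\varepsilon^2$ does not vanish, so we need an exact derivative. We use the interpolation of Ref. [3],

$$
x_e=\varepsilon K_eJ_e+\sqrt{(1-t)v}\,g_e,
$$

where $K_e$ is Bernoulli with mean $tq$ and $g_e$ is an independent standard Gaussian. Differentiation and Gaussian integration by parts give $\dot P_t=\mathbb E_t[LG]$, with

$$
G=\sum_e\kappa_e(h_e-1)-\frac v2\sum_e\frac{\partial_e^2L}L, \tag{13}
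$$

$$
\kappa_e=\frac{q(1-K_e)}{1-tq},\qquad h_e=\frac{L(x+\varepsilon1_e)+L(x-\varepsilon1_e)}{2L(x)}.
$$

By Eq. (7), $\partial_e^2L/L=2\Phi_2(\eta_e)-2m_e\Phi_1(\eta_e)$, and the total coefficient of $\Phi_1(\eta_e)$ in $G$ is $O(v|m_e|)$. The degree-one part of $G$ thus has mean square $O(nv^2M)$. This vanishes in both parts of the theorem.

### A. Case where $b=b_*$

Put $\Gamma_{\rm off}^2=\sum_{e\ne f}C_{ef}^2$. For each $e$, there are $O(N^i)$ bonds $f$ with $|e\triangle f|=2i$. Equation (4) with $j=2$, together with $U_2\le\Gamma\prec\sqrt M$ and $\mathbb EU_2\lesssim N$, gives

$$
\mathbb E\Gamma_{\rm off}^2\lesssim M\sum_{i=1}^pN^{-i(1-2/p)}+\mathbb EU_2^2\lesssim MN^{-1/3}, \tag{14}
$$

since $p\ge3$.

We have $\tau_m(\pm\varepsilon)=\pm\varepsilon(1+O(\varepsilon))$. For $i\ge2$, the coefficient of $\Phi_i(\eta_e)$ in $G$ is consequently

$$
q\varepsilon^i\big[1_{\{i\ge4,\ i\text{ even}\}}+O\big(2^i(\varepsilon+q+K_e)\big)\big],
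$$

uniformly in $i$. By Eq. (8), the errors contribute a total mean square of at most a constant times

$$
q^2e^{4n\varepsilon^2}\,\mathbb E\Big[\sum_e(\varepsilon+q+K_e)^2+\Gamma_{\rm off}^2\Big]=o(1).
$$

Thus $G-\sum_j\theta_jZ_j\to0$ in $L^2$. The sum is over even $j$ with $4\le j\le n$, and

$$
\theta_j=q\varepsilon^j\mathcal N_j,\qquad \theta_j^2\to\frac{\alpha^2}{p!}\frac{z^j}{j!}.
$$

These limits sum to $\theta^2$ in Eq. (2). The tail of the series is uniformly small in $L^2$, because the $Z_j$ are orthogonal, $\langle Z_j^2\rangle\le\Gamma^2/M$, and $\theta_j^2\lesssim(n\varepsilon^2)^j/j!$.

For fixed $j$, the right side of Eq. (10) vanishes in probability. Indeed, its diagonal terms have mean $O(q)$. Its off-diagonal terms are $\prec\Gamma_{\rm off}^2/M$ for $i\ge2$. For $i=1$, they are at most $n^{j-1}U_{2j-2}\Gamma_{\rm off}/M$, which is $O(N^{-1/6})$ in probability by Eqs. (4) and (14).

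Also, $\mathbb E_tx^j=(t+o(1))q\varepsilon^j$. The last assertion of Lemma 4 then shows that $T_j-t\theta_j-Z_j\to0$ in probability. Choose $j_N\to\infty$ sufficiently slowly, and apply Lemma 5 to

$$
T=\theta^{-1}\sum_{j\le j_N}\theta_jT_j,\qquad Z=\theta^{-1}\sum_{j\le j_N}\theta_jZ_j .
$$

This proves part (i).

### B. Case where $b<b_*$ and $r<\rho(\gamma)$

Here $q=M^{-\gamma+o(1)}$ and $n\varepsilon^2\sim2r\log M$. By Eq. (6), we may work on the event $\max_e|m_e|\le\sqrt\varepsilon$.

Normalize $\Phi_i(\eta_e)$ to have Gibbs norm one, and call it $\varphi_{e,i}$. For $0\le i\le n$, these functions form an orthonormal basis for the functions of $Y_e=\sum_a\sigma_e^a$. Equation (8) becomes

$$
\langle\varphi_{e,i}\varphi_{f,l}\rangle=\delta_{il}\widetilde C_{ef}^{\,i},\qquad \widetilde C_{ef}=C_{ef}/\sqrt{C_{ee}C_{ff}} . \tag{15}
$$

Let $\Pi_e$ remove the components of degrees zero and one. The Cauchy–Schwarz inequality gives, for arbitrary functions $F_e$ of $Y_e$,

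$$
\Big\langle\Big(\sum_e\Pi_eF_e\Big)^2\Big\rangle\le2\Gamma^2\max_e\langle F_e^2\rangle . \tag{16}
$$

The Gaussian term in Eq. (13) has mean square $O(v^2n^2M)=o(1)$, because $\gamma>1/2$. It remains to bound $\sum_e\kappa_e\Pi_eh_e$. We use the truncation familiar from sparse Gaussian detection [9].

Let $\xi_e=(Y_e-nm_e)/\sqrt n$. Hoeffding's lemma gives $\langle e^{\lambda\xi_e}\rangle\le e^{\lambda^2/2}$. Expanding the one-replica normalization gives

$$
\langle e^{\pm\varepsilon\sqrt n\,\xi_e}\rangle=M^{r+o(1)},\qquad\text{so}\qquad h_e\le M^{-r+o(1)}e^{\varepsilon\sqrt n|\xi_e|}.
$$

Write $h_e=h_e'+h_e''$, where $h_e'$ is the restriction to $|\xi_e|\le\sqrt{2\log M}$. Since $r<1$, the sub-Gaussian bound yields

$$
\langle|\Pi_eh_e''|\rangle\lesssim\langle|\xi_e|h_e''\rangle\le M^{-(1-\sqrt r)^2+o(1)},
$$

$$
\langle h_e'^{\,2}\rangle\le\begin{cases}M^{2r+o(1)},&r\le1/4,\\ M^{1-2(1-\sqrt r)^2+o(1)},&r>1/4.\end{cases}
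$$

Put $\omega=1-\gamma-(1-\sqrt r)^2$. It is negative, since $r<\rho(\gamma)\le(1-\sqrt{1-\gamma})^2$. As $\kappa_e\le2q$, the total $L^1$ contribution of the $h_e''$ is at most $M^{\omega+o(1)}$.

By Eq. (16), the contribution of the $h_e'$ has mean square at most $M^{2\omega+o(1)}$ if $r>1/4$, and at most $M^{1-2\gamma+2r+o(1)}$ if $r\le1/4$. In the latter case, $r<\rho(\gamma)$ implies $r<\gamma-1/2$. Hence $\sup_t\|\dot P_t\|_1\to0$, and $d_N(n)\to0$.

### C. Case where $b<b_*$ and $r>\rho(\gamma)$

By monotonicity in $n$, we may assume $r<1$. Put $s=\min(4r,1)$. The assumption $r>\rho(\gamma)$ gives

$$
1-\gamma-(\sqrt s-\sqrt r)^2>(1-s)/2 . \tag{17}
$$

We count large empirical correlations:

$$
V=\sum_eI_e,\qquad I_e=1_{\{|Y_e|>\sqrt{2sn\log M}\}} .
$$

The mean $\langle I_e\rangle=\psi(m_e)$ is a binomial tail probability.

Call $e$ *quiet* if $nm_e^2\le1/\log M$. For quiet bonds,

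$$
\psi(m_e)\lesssim M^{-s},\qquad |\psi(m_e)-\psi(0)|\lesssim nm_e^2M^{-s/2},\qquad |\langle I_e\varphi_{e,1}\rangle|\lesssim\sqrt n|m_e|M^{-s/2}.
$$

The first bound is Hoeffding's inequality. For the others, use the density $e^{yY_e}/\cosh^ny$ relative to fair signs, where $y=\operatorname{artanh}m_e$. Since $I_e$ is even in $Y_e$, the relevant fair-sign averages are those of $I_e(\cosh yY_e-1)$ and $I_eY_e\sinh yY_e$. By Cauchy–Schwarz, they are $O(ny^2\sqrt{\psi(0)})$ and $O(n|y|\sqrt{\psi(0)})$.

Let $V_0$ be the contribution of the quiet bonds. At most $nU_2\log M$ bonds are not quiet. Equations (15) and (16) therefore give

$$
|\langle V_0\rangle-M\psi(0)|\lesssim nU_2M^{-s/2},\qquad \langle V_0^2\rangle-\langle V_0\rangle^2\lesssim(\Gamma^2+\Gamma nU_2)M^{-s}.
$$

Since $n\,\mathbb EU_2\le M^{1-\gamma+o(1)}=o(\sqrt M)$, both models satisfy

$$
V_0=M\psi(0)+O(M^{(1-s)/2})\quad\text{in probability}. \tag{18}
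$$

In the mean-field model, Eq. (6) with $\alpha=b=1$ gives $\max_e|m_e|\prec\sqrt v$. Thus all bonds are quiet, and $V=V_0$, with high probability.

In the diluted model, let $\bar m_e$ be the value of $m_e$ when $x_e$ is set to zero. It is independent of $x_e$, and the addition formula for $\tanh$ gives

$$
|m_e-\tanh x_e|\le2|\bar m_e|. \tag{19}
$$

Because $x_e=0$ with probability $1-q$, Eq. (4) implies $\mathbb E\bar m_e^2\lesssim q\varepsilon^2$. With high probability, there are consequently $(1+o(1))qM$ bonds with $K_e=1$ and $|\bar m_e|\le q^{1/4}\varepsilon$. These bonds have $|m_e|\sim\varepsilon$ and are not quiet. Binomial moderate deviations give, uniformly over them,

$$
\psi(m_e)=M^{-(\sqrt s-\sqrt r)^2+o(1)} .
$$

Let $V_1$ be their contribution to $V$. For fixed $i$, hypercontractivity bounds every moment of $\varphi_{e,i}$. Hölder's inequality then gives $|\langle I_e\varphi_{e,i}\rangle|\le M^{o(1)}\psi(m_e)$. By Eq. (6), $\max_{e\ne f}|\widetilde C_{ef}|\le N^{-\delta}$ with high probability, for some $\delta>0$. Splitting the expansion (15) at a large fixed degree $\ell$, we find for distinct such bonds

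$$
|\langle I_eI_f\rangle-\psi(m_e)\psi(m_f)|\le N^{-\delta+o(1)}\psi(m_e)\psi(m_f)+N^{-\delta\ell}=o\big(\psi(m_e)\psi(m_f)\big).
$$

The exponent on the left of Eq. (17) is positive, so Chebyshev's inequality yields

$$
V_1=M^{1-\gamma-(\sqrt s-\sqrt r)^2+o(1)}
$$

with high probability. Since $V\ge V_0+V_1$, Eqs. (17) and (18) show that a threshold on $V$ separates the two models. This proves part (ii). ∎

## V. Discussions

In the setting studied here, the equivalence of the two models extends from the free energy to every bounded observable of polynomially many replicas. Theorems 1 and 2 locate its end.

The exponent $b_*$ has no effect on the limiting free energy. It marks the point at which the expected number $qM$ of retained bonds is of order $\sqrt M$. Above it, the bonds are detected collectively while each shifts $Y_e$ by a vanishing fraction of its standard deviation. Below it, for $\pm1$ couplings, each bond must shift $Y_e$ by order $\sqrt{\log N}$ standard deviations.

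The proofs rely on overlaps of order $N^{-1/2}$. They do not cover $\beta\ge\beta_c$, external fields, biased couplings, or spins with more than two values.

## Appendix A: Derivation of Eq. (3)

Let $R_{aa'}=N^{-1}\sum_i\sigma_i^a\sigma_i^{a'}$. By Newton's identities, an elementary symmetric polynomial of fixed degree $i$ in at most $N$ signs with sum $S$ is

$$
O\big((|S|+\sqrt N)^i\big). \tag{A1}
$$

Since $\Gamma^2=\langle(\sum_e\sigma_e^1\sigma_e^2)^2\rangle$, it suffices to prove, for every integer $\ell\ge1$,

$$
\mathbb E\langle R_{12}^{2\ell}\rangle\lesssim N^{-\ell}. \tag{A2}
$$

For Gaussian couplings this is known [13,14]. We extend it to admissible laws by the same strategy, a tail bound followed by the cavity method.

**Tail bound.** Consider the Gaussian Gibbs measure whose exponent has covariance $N\beta^2R_{12}^p/2$. For $\beta<\beta_c$ and $\delta>0$, there is a constant $\Lambda$ such that

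$$
\mathbb E\langle1_{\{|R_{12}|\ge\delta\}}\rangle\le\Lambda e^{-N/\Lambda}.
$$

For $p\ge3$, this is Chen's exponential overlap bound [13, Theorem 3 of the arXiv version]. For $p=2$, it follows from the annealed bound on the restricted two-replica partition function, the value of the pressure for $\beta<1$ [15], and Gaussian concentration.

Put $F=\log\langle1_{\{|R_{12}|\ge\delta\}}\rangle$. Jensen's inequality gives $\mathbb EF\le-N/\Lambda+O(1)$ in that model. For Gaussian couplings with an admissible variance, our covariance differs from the one above by $O(1)$. By Gaussian interpolation, $\mathbb EF$ changes by $O(1)$.

The first and third derivatives of $F$ in each coupling are bounded. Lindeberg replacement by an admissible law therefore changes $\mathbb EF$ by $O(Mq\varepsilon^3)=o(N)$. The martingale differences of $F$ are $O(|x_e|+\sqrt v)$, so Burkholder's inequality bounds every fixed $L^j$ norm of $F-\mathbb EF$ by $O(\sqrt N)$. Thus $\mathbb E\langle1_{\{|R_{12}|\ge\delta\}}\rangle$ decays faster than every power of $N$ for admissible laws.

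**Cavity expansion.** Let $\langle\cdot\rangle_0$ be the Gibbs average with the couplings at site $N$ switched off, and let $\mathbb E'$ average over those couplings. Set

$$
W=\prod_{e\ni N}(1+\sigma_e\tanh x_e),\qquad D=\langle W\rangle_0 .
$$

Jensen's inequality gives $D\ge\exp(-\sum_{e\ni N}x_e^2/2)$. By admissibility, all fixed $\mathbb E'$-moments of $W$ and $1/D$ are bounded.

Write $s_{aa'}=\sigma_N^a\sigma_N^{a'}$ and $R'_{aa'}=R_{aa'}-s_{aa'}/N$. With $w=\mathbb E\tanh^2x$ and an integer $r\ge2$, define

$$
Q_{aa'}=w\sum_{e\ni N}\sigma^a_{e\setminus\{N\}}\sigma^{a'}_{e\setminus\{N\}},\qquad \Sigma_r=\sum_{a<a'\le r}s_{aa'}Q_{aa'} .
$$

We have $|Q|\lesssim|R'|^{p-1}+1/N$. For $p=2$, we have $Q=NwR'$ and $Nw=\beta^2+O(\varepsilon^2)$. Averaging bond by bond gives

$$
\mathbb E'[W^1\cdots W^r]=e^{\Sigma_r}+O(1/N)
$$

if $r\le3$. This also holds for every fixed $r$ if $b=1$, since the terms involving four or more replicas then total $O(\varepsilon^2)=O(1/N)$.

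Put

$$
\zeta=N^{-1/2}+\langle R_{12}'^{\,2}\rangle_0^{1/2}+\sum_{a<a'\le r+1}|R'_{aa'}| .
$$

The two-replica formula gives $\mathbb E'(D-1)^2\lesssim\zeta^2$. For a function $g$ of $r$ replicas, $\langle g\rangle=\langle gW^1\cdots W^r\rangle_0D^{-r}$, and

$$
D^{-r}=r+1-rD+O\big(|D-1|^{3/2}(1+D^{-r})\big).
$$

Represent the linear term $D$ by one more replica, and apply Hölder's inequality in $\mathbb E'$ to the remainder. For $r=2$, or for any fixed $r$ when $b=1$, this gives

$$
\mathbb E\langle g\rangle=\mathbb E\big\langle g\,[1+(r+1)\Sigma_r-r\Sigma_{r+1}]\big\rangle_0+O\big(\mathbb E\langle|g|\zeta^{3/2}\rangle_0\big). \tag{A3}
$$

Under $\langle\cdot\rangle_0$, the spins at site $N$ are independent fair signs. If $g$ does not involve them, the main terms for $g$ and $s_{12}g$ are $\mathbb E\langle g\rangle_0$ and $\mathbb E\langle Q_{12}g\rangle_0$, respectively.

**Moments.** Let $\Theta=N^{-\ell}+\mathbb E\langle R_{12}'^{\,2\ell}\rangle_0$. Then $\mathbb E\langle\zeta^{2\ell}\rangle_0\lesssim\Theta$. The tail bound for $N-1$ spins gives $\mathbb E\langle\zeta^{2\ell+1/2}\rangle_0=o(\Theta)$.

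Site symmetry gives $\mathbb E\langle R_{12}^{2\ell}\rangle=\mathbb E\langle s_{12}R_{12}^{2\ell-1}\rangle$. Replacing $R$ by $R'$ and applying Eq. (A3) on both sides, we obtain

$$
\mathbb E\langle R_{12}'^{\,2\ell}\rangle_0=\mathbb E\langle Q_{12}R_{12}'^{\,2\ell-1}\rangle_0+o(\Theta)+O(N^{-1}\Theta^{1-1/\ell}).
$$

The first term on the right is $o(\Theta)$ for $p\ge3$. For $p=2$, it is at most $(\beta^2+o(1))\Theta$, with $\beta<1$. In both cases $\Theta\lesssim N^{-\ell}$. Another application of Eq. (A3) proves Eq. (A2).

## Appendix B: Derivation of Eq. (4)

Switch off all bonds meeting $A$, and again write $\langle\cdot\rangle_0$ for the resulting average. When these bonds are restored with their exponential weights, the denominator is at least one by Jensen's inequality. With $\phi(s)=\mathbb Ee^{sx}$ and even $j$, it follows that

$$
\mathbb E\langle\sigma_A\rangle^j\le\mathbb E\Big\langle\prod_{a\le j}\sigma_A^a\prod_{e\cap A\ne\emptyset}\phi(\sigma_e^1+\dots+\sigma_e^j)\Big\rangle_0 . \tag{B1}
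$$

For signs $s_a$, expand

$$
\log\phi(s_1+\dots+s_j)=\sum_{B\subset\{1,\dots,j\}}w_B\prod_{a\in B}s_a .
$$

Only even $|B|$ occur, and $|w_\emptyset|\lesssim v$. For $B\ne\emptyset$, the coefficient $w_B$ is an averaged finite difference of $\log\phi$ of order $|B|$. The corresponding derivative is a cumulant of a tilted law, so $|w_B|\lesssim q\varepsilon^{|B|}$.

Group the bonds by $F=e\cap A$. Up to a bounded deterministic factor, the product over bonds in Eq. (B1) is

$$
\prod_{F,B}\Big(\cosh y_{F,B}+\sinh y_{F,B}\prod_{a\in B}\sigma_F^a\Big),\qquad y_{F,B}=w_B\sum_{e:\,e\cap A=F}\ \prod_{a\in B}\sigma^a_{e\setminus A},
$$

where $F$ and $B$ are nonempty and $|F|\le p$. The $y_{F,B}$ are bounded, since $vN^{p-1}\lesssim1$.

Each even Gibbs moment of $\sum_{i\notin A}\prod_{a\in B}\sigma_i^a$ is a sum of $|B|$th powers of correlations. It is therefore largest for $|B|=2$. By Eqs. (A1) and (A2), every fixed $L^\ell$ norm of $y_{F,B}$ is at most a constant times

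$$
q\varepsilon^{|B|}N^{(p-|F|)/2}\asymp(q\varepsilon^j)^{\frac{|F||B|}{pj}}\;q^{(1-\frac{|B|}j)\frac{|F|}p}\;\big(\varepsilon^{|B|-2}N^{1-p/2}\big)^{1-\frac{|F|}p}. \tag{B2}
$$

The last two factors are at most one.

Expand the product and average over the spins in $A$. A term survives only if its rectangles $F\times B$ cover $A\times\{1,\dots,j\}$, so their total area is at least $|A|j$. There are boundedly many terms. Hölder's inequality and Eq. (B2) now prove Eq. (4).

## Appendix C: Derivation of Eq. (5)

**Case where $(p,b)\ne(2,1)$.** Apply Appendix B to $\bar m_e$, that is, with $A=e$ and $x_e=0$. Every rectangle now has $|F|<p$. The last factor in Eq. (B2) tends to zero if $p\ge3$ or $|B|\ge4$. In the remaining case, $b<1$ and $|B|=2<j$, so the middle factor tends to zero. Hence $\mathbb E\bar m_e^j=o(q\varepsilon^j)$.

Equation (19) and Hölder's inequality give $\mathbb E|m_e^j-x_e^j|=o(q\varepsilon^j)$. The variance of $\sum_ex_e^j$ is $O(Mq\varepsilon^{2j})$, and $Mq\to\infty$. This proves Eq. (5) with either centering.

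**Case where $(p,b)=(2,1)$.** Here $\varepsilon\asymp N^{-1/2}$. Put $X_{aa'}=\sqrt NR_{aa'}$, and let $g$ be a polynomial in finitely many of these variables. Site symmetry gives

$$
\mathbb E\langle X_{12}g(X)\rangle=\sqrt N\,\mathbb E\langle s_{12}g(X)\rangle .
$$

Expand $g$ to first order around $\sqrt NR'$ and apply Eq. (A3). By Eq. (A2), every fixed $L^\ell$ norm of $\zeta$ is $O(N^{-1/2})$. We obtain

$$
(1-\beta^2)\,\mathbb E\langle X_{12}g(X)\rangle=\mathbb E\langle\partial_{12}g(X)\rangle+O(N^{-1/4}).
$$

This is the usual recursion for overlap moments [14]. By induction on the degree, the joint moments of the $X_{aa'}$ agree, up to $O(N^{-1/4})$, with those of independent centered Gaussians of variance $(1-\beta^2)^{-1}$.

For $a=1,\dots,4$, let $u^a=(\sigma_e^{2a-1}-\sigma_e^{2a})_e$. Then

$$
16\operatorname{tr}C^4=\langle(u^1\cdot u^2)(u^2\cdot u^3)(u^3\cdot u^4)(u^4\cdot u^1)\rangle .
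$$

Since $\sum_e\sigma_e^a\sigma_e^{a'}=N(X_{aa'}^2-1)/2$, each factor is $N/2$ times a sum of four squared overlaps $X^2$, two with each sign. Different factors involve different overlaps. In the Gaussian limit they are independent and centered, so

$$
\mathbb E\operatorname{tr}C^4\lesssim N^{15/4}.
$$

Setting $x_f=0$ changes $m_e$ by exactly $\tau_{m_f}(-x_f)C_{ef}$, and $|\tau_{m_f}(-x_f)|\prec N^{-1/2}$. Expanding the $j$th powers and using Eq. (6) gives

$$
\sum_f\big(U_j-U_j|_{x_f=0}\big)^2\prec N^{2-j}\|C\|_{\rm op}^2+N^{-j}\sum_f\Big(\sum_eC_{ef}^2\Big)^2 .
$$

The first term comes from the part linear in $C_{ef}$, and the second from the higher powers. The right side is at most $N^{2-j}(\operatorname{tr}C^4)^{1/2}+N^{-j}\operatorname{tr}C^4$. The Efron–Stein inequality therefore yields

$$
\operatorname{Var}U_j\le N^{4-j-1/8+o(1)}=o\big((Mq\varepsilon^j)^2\big).
$$

This completes the proof of Lemma 4. ∎

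## References

[1] A. Bovier and V. Gayrard, J. Stat. Phys. **72**, 643 (1993).

[2] F. Guerra and F. L. Toninelli, J. Stat. Phys. **115**, 531 (2004).

[3] M. Okuyama and M. Ohzeki, *Free energy equivalence between mean-field models and nonsparsely diluted mean-field models*, arXiv preprint (2024).

[4] A. Auffinger and W.-K. Chen, *Universality of chaos and ultrametricity in mixed p-spin models*, Commun. Pure Appl. Math. **69** (2016).

[5] Y. R. Pei, *Disorder transfer for the critical SK overlap law*, arXiv:2609.14273.

[6] G. Bresler and D. Nagaraj, *Optimal single sample tests for structured versus unstructured network data*, arXiv:1802.06186.

[7] Y. Cao, M. Neykov and H. Liu, *High-temperature structure detection in ferromagnets*, arXiv:1809.08204.

[8] R. Mukherjee, S. Mukherjee and M. Yuan, *Global testing against sparse alternatives under Ising models*, arXiv:1611.08293.

[9] Yu. I. Ingster, Math. Methods Statist. **6**, 47 (1997).

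[10] D. Donoho and J. Jin, Ann. Statist. **32**, 962 (2004).

[11] S. Chatterjee, *A simple invariance theorem*, arXiv:math/0508213.

[12] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory* (Springer, 1986).

[13] W.-K. Chen, *Phase transition in the spiked random tensor with Rademacher prior*, Ann. Statist. **47**, 2734 (2019); arXiv:1712.01777.

[14] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II (Springer, 2011).

[15] M. Aizenman, J. L. Lebowitz and D. Ruelle, Commun. Math. Phys. **112**, 3 (1987).
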